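# Global exponential stabilization of damped nonholonomic mechanical systems with bounded inputs by flexible-step MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolsi, Ebenbauer, Gharesifard and Suttner proved that flexible-step model predictive control (MPC) with horizon $N\ge8$ stabilizes the unconstrained Euler model of a dynamic unicycle. Stability is global and exponential, with overshoot of order $\|x(0)\|^{1/2}$ near the origin. We extend their general stability theorem to hard constraints and replace the system-specific design of weights by a single backtracking rule. We then treat all bracket-generating mechanical systems with $n$ configuration variables, fully actuated velocities, bounded coefficients and uniform damping. With the exact sampled model as predictor, the horizon $4n-2$ stabilizes the continuous-time plant globally and exponentially, for every sampling period, input bound and cost. The overshoot near the origin is of order $\|x(0)\|^{1/s}$, where $s$ is the degree of nonholonomy, and no controller achieves a smaller order. If the configuration must stay in an open connected set, the result holds on a neighborhood of all rest states in that set. For the unicycle, with specified norms as Lyapunov functions, we find the shortest horizon. It is 3 for the Euler model, and 3 or 4 for the sampled plant according to whether the two damping rates differ or coincide.

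**Keywords:** Model predictive control, Nonholonomic systems, Exponential stabilization, Constraints, Sampled-data systems.

## 1. Introduction

A wheeled vehicle is driven by bounded forces and torques, which a digital controller holds constant between sampling instants. It may also tow trailers or move among obstacles. A stability guarantee for parking such a vehicle should cover these features and should apply to its motion in continuous time.

Rolling constraints rule out smooth static stabilizers. Exponential convergence with a nonlinear overshoot bound is still possible, by time-varying feedback [2, 3] or by repeated open-loop maneuvers [4, 5]. Exact steering with held inputs is known for special structures such as chained systems [6]. These methods prescribe the control law and do not optimize a cost chosen by the user.

MPC does optimize a cost, but its stability usually depends on that cost. Suitable running costs were found for the unicycle in [7] and through homogeneous approximations in [8]. The most general result of this kind that we know is [9]. It covers analytic nonholonomic systems with an undamped dynamic extension, at regular set points. It gives local asymptotic stability with measurable inputs and a sufficiently long horizon.

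Contractive schemes [10, 11] and flexible-step MPC [12] rely instead on the descent of a Lyapunov function over several steps. Our starting point is the work of Kolsi et al. [1], who introduced state-dependent weights into flexible-step MPC. They proved a general exponential stability theorem [1, Theorem 1] and applied it to the Euler model of the unicycle with $N\ge8$ [1, Corollary 1]. They left open the treatment of hard constraints and a systematic choice of parameters for other systems. They examined the continuous-time plant by simulation only.

*Main contributions.*

- Theorem 1 extends [1, Theorem 1] to hard constraints. For continuous data, Theorem 2 characterizes when a given function admits weights with a Hölder overshoot bound. It also shows that one backtracking rule finds them.
- Theorem 3, the main result, passes from the Euler unicycle to all damped mechanical systems satisfying Assumption 1. It allows arbitrary costs, sampling periods and input bounds, as well as singular set points. The horizon is explicit and the overshoot exponent is optimal. Without obstacles the result is global.
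- Proposition 3 lowers the horizon of [1, Corollary 1] from 8 to 3, which is minimal for the state norm. Theorem 4 proves the same stability estimate for the continuous-time unicycle, also with the minimal horizon for the norm used.

After fixing notation in Section 2, we describe the problem and its obstructions in Section 3. Section 4 develops the general theory. Sections 5 and 6 apply it to mechanical systems and to the unicycle. The appendices contain all proofs.

## 2. Notation

We write $[i:j]$, $[i:j)$ and $(i:j]$ for intervals of integers. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. Norms on $\mathbb R^n$ are Euclidean. Closed-loop signals are written $x(t),u(t)$, and predictions $x_i,u_i$. We put $\gamma_0(r):=\max\{r^{1/2},r\}$. The letter $c$ denotes positive constants that may change between occurrences.

## 3. Problem statement and challenges

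Consider the system
$$\dot q=G(q)v,\qquad M(q)\dot v+C(q,v)v+D(q)v=B(q)u, \tag{1}$$
with state $x=(q,v)\in\mathbb R^n\times\mathbb R^p$ and input $u\in\mathbb R^p$.

**Assumption 1.** All matrices are smooth, $C$ is linear in $v$, $B(q)$ is invertible, and:

- (A1) The columns of $G$ and their iterated Lie brackets span $\mathbb R^n$ at every point.
- (A2) $G$, $M$ and $B$ are bounded. $M$ and $D$ are symmetric and uniformly positive definite.
- (A3) Solutions obey the power balance $\frac{d}{dt}\frac12v^\top Mv=v^\top Bu-v^\top Dv$.

The *degree of nonholonomy* $s(q)$ is the least bracket length that suffices in (A1) at $q$. We put $s:=s(0)$ and $|v|_q:=(v^\top M(q)v)^{1/2}$. By (A2) and (A3), there are $c_G,c_B,c_D>0$ such that, almost everywhere along solutions,
$$\|\dot q\|\le c_G|v|_q,\qquad \tfrac{d}{dt}|v|_q\le c_B\|u\|-c_D|v|_q. \tag{2}$$
In particular, solutions with locally bounded inputs exist for all $t\ge0$.

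The basic example is the unicycle with position $\zeta=\mathrm x+\mathrm i\mathrm y$,
$$\dot\zeta=\nu e^{\mathrm i\theta},\quad \dot\theta=\omega,\quad m\dot\nu=F-k\nu,\quad J\dot\omega=\mathcal T-\kappa\omega, \tag{3}$$
where $m,J,k,\kappa>0$. Here $q=(\mathrm x,\mathrm y,\theta)$, $v=(\nu,\omega)$, $u=(F,\mathcal T)$ and $s=2$. We use the stability notion of [1], which goes back to [2].

**Definition 1.** Let $\gamma\in\mathcal K_\infty$. A closed loop in discrete or continuous time is *globally $\gamma$-exponentially stable* if there are $\lambda,\mu>0$ such that all its solutions satisfy
$$\|x(t)\|\le\lambda\,\gamma(\|x(0)\|)\,e^{-\mu t}\qquad(t\ge0). \tag{4}$$

The possible functions $\gamma$ are restricted both near zero and near infinity.

**Proposition 1.** *Let Assumption 1 hold, and fix $\gamma,\lambda,\mu$. Suppose that from every initial state some measurable, locally bounded input gives a solution of (1) satisfying (4). Then $\gamma(r)\ge cr^{1/s}$ for small $r$. If these inputs have a common bound, then also $\gamma(r)\ge e^{cr}$ for large $r$.*

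A second difficulty concerns the prediction model. The Euler model used in [1] can lose stabilizability once $s=3$.

**Proposition 2.** *The system*
$$\dot q_1=v_1,\quad \dot q_2=v_2,\quad \dot q_3=v_1\sin q_1+v_2(\sin q_2+\sin^2q_1),\quad \dot v=u-v$$
*satisfies Assumption 1 with $s=3$. Consider its explicit Euler model with any step $h>0$. For all $\gamma,\lambda,\mu$, there are arbitrarily small initial states from which no input achieves (4).*

Appendix A proves both propositions. In view of Proposition 2, we will predict with the exact sampled model of (1).

## 4. Exponential stabilization of constrained nonlinear systems by flexible-step MPC

Let $\mathbb X,\mathbb U$ be finite-dimensional normed spaces, and consider
$$x(t+1)=f(x(t),u(t)),\qquad (x(t),u(t))\in Z, \tag{5}$$
with $f\colon\mathbb X\times\mathbb U\to\mathbb X$ and $Z\subset\mathbb X\times\mathbb U$. Fix a horizon $N\geq1$ and a seminorm $\|\cdot\|_*$ on $\mathbb U$, possibly zero. A *plan* from $x_0$ consists of inputs $u_i$ and states $x_{i+1}=f(x_i,u_i)$ with $(x_i,u_i)\in Z$ for $i\in[0:N)$.

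We modify the exponential generalized discrete-time control Lyapunov functions (EGDCLFs) of [1]. The decay may now depend on the state, because a vehicle of bounded speed cannot cover a fixed fraction of every distance in $N$ steps. We also allow the value $\infty$, in order to handle state constraints.

**Definition 2.** Let $V\colon\mathbb X\to[0,\infty]$ and $\Omega:=\{V<\infty\}$. Let $\alpha\colon\Omega\to(0,1)$ and $\sigma_1,\dots,\sigma_N\colon\Omega\to(0,\infty)$, and put $\underline\sigma:=\min_i\sigma_i$. These data form a *constrained EGDCLF of order $N$* if the following hold.

- (P1) $V(0)=0$, and $V(x)\ge\chi(\|x\|)$ for some $\chi\in\mathcal K_\infty$.
- (P2) For each $x_0\in\Omega$ we have $\sum_i\sigma_i(x_0)\ge1$, and some plan from $x_0$ satisfies
$$\sum_{i=1}^N\sigma_i(x_0)V(x_i)+\underline\sigma(x_0)\sum_{i=0}^{N-1}\|u_i\|_*\le(1-\alpha(x_0))V(x_0). \tag{6}$$
- (P3) $(1-\alpha)V\le\varphi(V)\,\underline\sigma$ on $\Omega$ for some $\varphi\in\mathcal K_\infty$.
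- (P4) $\alpha$ has a positive lower bound on each set $\{V\le r\}$ with $r<\infty$. Moreover, there are $R\in(0,\infty]$ and $a,\tilde\lambda,\tilde\mu>0$ such that $1-\alpha\le e^{-a}$ on $\{V<R\}$ and $\psi:=\chi^{-1}\circ\varphi$ satisfies
$$\psi(re^{-\tau})\le\tilde\lambda\psi(r)e^{-\tilde\mu\tau}\qquad(0\le r<R,\ \tau\ge0).$$

The input term in (6) will control the motion between sampling instants.

**Algorithm 1** (flexible-step MPC, following [1, 12]).

1. Measure the current state $x_0$.
2. Minimize an arbitrary cost over the plans from $x_0$ that satisfy (6).
3. Choose $\ell\in[1:N]$ with $V(x_\ell)\le(1-\alpha(x_0))V(x_0)$.
4. Apply $u_0,\dots,u_{\ell-1}$ and return to step 1.

Our proofs never use optimality, so step 2 may return any feasible plan.

**Theorem 1.** *Given a constrained EGDCLF, put $\lambda:=\tilde\lambda e^{a\tilde\mu}$ and $\mu:=a\tilde\mu/N$. There is $\Gamma\in\mathcal K_\infty$, equal to $\psi$ on $[0,R/2)$, with the following property. For every $x(0)\in\Omega$, Algorithm 1 is feasible at all iterations, respects the constraints, and gives*
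$$\max\{\|x(t)\|,\ \chi^{-1}(\|u(t-1)\|_*)\}\le\lambda\,\Gamma(V(x(0)))\,e^{-\mu t}\qquad(t\ge1).$$
*If $\varphi\ge\mathrm{id}$, the state bound also holds at $t=0$.*

The setting of [1, Theorem 1] is the case $Z=\mathbb X\times\mathbb U$, $\|\cdot\|_*=0$, constant $\alpha=a$, $R=\infty$ and $V\le\chi_2(\|\cdot\|)$ with $\chi_2\in\mathcal K_\infty$. For $t\geq1$ we recover its estimate, with the same $\gamma=\psi\circ\chi_2$ and the same constants.

We next remove the need to design the weights. For a plan, put
$$V_{\min}:=\min_{i\in[1:N]}V(x_i),\qquad E:=\sum_{i=1}^NV(x_i)+\sum_{i=0}^{N-1}\|u_i\|_*.$$

**Rule 1** (backtracking). Fix $N\ge2$ and $\bar\alpha\in(0,1)$. Given $x_0\in\Omega$ with $r=V(x_0)$, let $\sigma=\sigma(x_0)$ be the first of the numbers $1,\frac12,\frac14,\dots$ for which some plan satisfies
$$V_{\min}+\sigma E\le r-\min\{\bar\alpha r,\ \sigma(1+r)\}. \tag{7}$$
Give the weight $1+\sigma$ to one index at which this plan attains $V_{\min}$, and the weight $\sigma$ to all others. Put $\alpha(x_0):=\min\{\bar\alpha,\sigma(1+r)/r\}$ for $x_0\neq0$, and $\alpha(0):=\bar\alpha$.

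Online adjustment of a weight also occurs in [10], where it acts on the cost. Rule 1 leaves the cost unchanged and needs no knowledge of the overshoot exponent.

**Theorem 2.** *Let $N\ge2$ and $\beta\in(0,1]$. Suppose that $f$ is continuous and each set $\{x:(x,u)\in Z\}$ is open. Let $V\colon\mathbb X\to[0,\infty]$ be continuous, with $V(0)=0$ and $V(x)\ge\xi\|x\|$ for some $\xi>0$.*

*There exist $\alpha,\sigma_1,\dots,\sigma_N$ that make $V$ a constrained EGDCLF with $\varphi(r)=O(r^\beta)$ as $r\to0$ if and only if both of the following hold.*

- *(H1) From each $x_0\in\Omega\setminus\{0\}$, some plan has $V_{\min}<V(x_0)$ and $E<\infty$.*
- *(H2) There are $\vartheta\in[0,1)$ and $c_0,R_0>0$ such that, whenever $r=V(x_0)<R_0$, some plan has $V_{\min}\le\vartheta r$ and $E\le c_0r^\beta$.*

*In that case Rule 1 produces such data for every $\bar\alpha<1-\vartheta$. For all $x(0)\in\Omega$ and $t\ge0$, the closed loop then satisfies*
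$$\|x(t)\|+\|u(t)\|_*\le\Gamma(V(x(0)))\,(1-\bar\alpha)^{\beta t/N}, \tag{8}$$
*where $\Gamma\in\mathcal K_\infty$ and $\Gamma(r)=O(r^\beta)$ as $r\to0$.*

Appendix B proves Theorems 1 and 2.

## 5. Global exponential stabilization of mechanical systems by flexible-step MPC

Fix a sampling period $h>0$, a neighborhood $U\subset\mathbb R^p$ of $0$, and an open connected set $Q\subset\mathbb R^n$ containing $0$. Let $f(x,u)$ be the state of (1) at time $h$ under the constant input $u$. Let $Z$ consist of the pairs with $u\in U$ and $q(t)\in Q$ throughout $[0,h]$. Take $\|\cdot\|_*=\|\cdot\|$ and $L:=2c_G/c_D$.

If $Q=\mathbb R^n$, define
$$V(q,v):=\|q\|+L|v|_q. \tag{9}$$
The second term is twice a bound on the coasting distance.

If $Q\ne\mathbb R^n$, put $\delta_0:=\operatorname{dist}(0,\partial Q)$ and $\delta(q):=\min\{\delta_0,\operatorname{dist}(q,\partial Q)\}$. Let $\varrho(q)$ be the infimum of $\int\|dq\|/\delta$ over piecewise smooth paths in $Q$ from $0$ to $q$. This is a truncated version of the quasihyperbolic distance [13]. Define
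$$V(q,v):=-\delta_0\log\big(e^{-\varrho(q)}-L|v|_q/\delta_0\big) \tag{10}$$
if $q\in Q$ and the argument is positive, and $V:=\infty$ otherwise.

**Theorem 3.** *Let Assumption 1 hold, and let $h,U,Q,V$ be as above. Run Algorithm 1 with Rule 1, any $\bar\alpha\in(0,1)$, any cost and any horizon*
$$N\ge4n-2.$$
*There is $\Gamma\in\mathcal K_\infty$, with $\Gamma(r)=O(r^{1/s})$ as $r\to0$, such that the following holds. For every $x(0)\in\Omega$ the algorithm is always feasible, and for all real $t\ge0$,*
$$u(t)\in U,\qquad q(t)\in Q,\qquad \|x(t)\|+\|u(t)\|\le\Gamma(V(x(0)))\,(1-\bar\alpha)^{t/(sNh)}.$$
*The set $\Omega$ is open and contains $Q\times\{0\}$, and $V(x)=O(\|x\|)$ near the origin.*

*If $Q=\mathbb R^n$, the continuous-time closed loop is globally $\gamma$-exponentially stable with $\gamma(r)=O(r^{1/s})$ as $r\to0$.*

The proof is in Appendix C. By Proposition 1, the order $r^{1/s}$ cannot be improved, even with unconstrained and unsampled inputs. Any exponential rate can be prescribed through $\bar\alpha$, at the price of a different $\Gamma$. The controller uses neither Lie brackets nor special coordinates; these enter only in the proof.

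## 6. Shortest horizons for the unicycle

For the unicycle (3), the function (9) is a norm. Put
$$N_*:=\begin{cases}3,&k/m\ne\kappa/J,\\ 4,&k/m=\kappa/J.\end{cases}$$

**Theorem 4.** *For the unicycle (3), Theorem 3 holds for every $N\ge N_*$. If $Q=\mathbb R^3$, then in addition:*

- *(a) For $N<N_*$, no choice of $\alpha,\sigma_1,\dots,\sigma_N$ makes (9) a constrained EGDCLF in the setting of Section 5.*
- *(b) For $N\ge N_*$ and any neighborhood $U$ of $0$, the closed loop is globally $\gamma$-exponentially stable with $\gamma(r)=r^{1/2}e^{cr}$ for some $c>0$.*
- *(c) For $N\ge N_*$ and $U=\mathbb R^2$, it is globally $\gamma_0$-exponentially stable.*

For bounded $U$, Proposition 1 shows that both the square root and the exponential growth in (b) are necessary. The parameters simulated in [1] have $k/m=1/2$ and $\kappa/J=3/4$, so $N_*=3$ there.

Finally, we return to the model of [1], the explicit Euler discretization of (3) with step $h$.

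**Proposition 3.** *Consider the Euler model of (3).*

*(a) Suppose there are no constraints and $\|\cdot\|_*=0$. The norm $V=\|x\|$ admits weights making it an EGDCLF of order $N$ if and only if $N\ge3$. For $N\geq3$ and any constant $\alpha\in(0,1)$, one may take*
$$\sigma_i(x)=\frac{(1-\alpha)\min\{1,\|x\|^{1/2}\}}{(N-1)c_h}\quad(i<N),\qquad \sigma_N=1-\sum_{i<N}\sigma_i,$$
*where $c_h^2:=(1+h^2)(4+7/h^2)$ and the minimum is read as $1$ at $x=0$. The closed loop is then globally $\gamma_0$-exponentially stable.*

*(b) Restrict the inputs to a neighborhood $U$ of $0$, and suppose that*
$$\rho:=\max\{|1-hk/m|,\ |1-h\kappa/J|\}<1.$$
*Then Rule 1 with $N\ge3$ and $V=\|q\|+2h\|v\|/(1-\rho)$ gives global $\gamma$-exponential stability with $\gamma(r)=O(r^{1/2})$ as $r\to0$.*

The weights in (a) have the form of [1, Condition 2]. If $\rho>1$ and $U$ is bounded, one velocity component diverges from large initial values, so (b) cannot extend to that case. Appendix D proves Theorem 4 and Proposition 3.

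## 7. Conclusions and outlook

Under Assumption 1, flexible-step MPC attains the optimal overshoot exponent with bounded, held inputs and a horizon linear in the dimension. One rule supplies the weights for all these systems.

The results assume an exact prediction model and a solver for the nonconvex feasibility problems (7). We have not proved robustness to model errors. We also do not claim that $4n-2$ is minimal, or that $\Omega$ is the largest possible domain when obstacles are present.

## Appendix A. Proofs of Propositions 1 and 2

Let $d_G$ be the infimum of $\int\|v\|\,dt$ over solutions of $\dot q=G(q)v$ joining two given points. Under (A1), this distance is finite and continuous.

We use the existence of privileged coordinates [14, 15]. At every point $q^*$, regular or not, there are smooth local coordinates $z$ centered at $q^*$ and integers $1=w_1\le\dots\le w_n=s(q^*)$ with these properties:

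- (F1) $|z_n(q)|=O(d_G(q,q^*)^{w_n})$ as $q\to q^*$.
- (F2) Give $z_i$ the weight $w_i$. In these coordinates, the Taylor series of row $j$ of $G$ contains only monomials of weighted degree at least $w_j-1$.
- (F3) The terms of degree exactly $w_j-1$ form a polynomial matrix $\hat G$ whose columns satisfy (A1).

### A.1 Proof of Proposition 1

Take $q^*=0$. Since $dz_n(0)\ne0$, there is a unit vector $e$ with $|z_n(re)|\ge cr$ for small $r$. A solution from $(re,0)$ that satisfies (4) converges to the origin. Hence (F1) gives
$$cr^{1/s}\le d_G(re,0)\le\int_0^\infty\|v\|\,dt\le\lambda\gamma(r)/\mu.$$

Now suppose $\|u\|\le\bar u$. By (2), a solution starting at rest has $\|\dot q\|\le\bar c:=c_Gc_B\bar u/c_D$. At time $t=r/(2\bar c)$ we still have $\|q(t)\|\ge r/2$. Thus $\lambda\gamma(r)\ge\frac r2e^{\mu r/(2\bar c)}$. ∎

### A.2 Proof of Proposition 2

Put $z:=q_3+\cos q_1+\cos q_2-2$. In the coordinates $(q_1,q_2,z)$, the two vector fields are $g_1=\partial_1$ and $g_2=\partial_2+\sin^2(q_1)\partial_z$. Their brackets are
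$$[g_1,g_2]=\sin(2q_1)\partial_z,\qquad [g_1,[g_1,g_2]]=2\cos(2q_1)\partial_z.$$
This gives (A1) and $s=3$. The rest of Assumption 1 is immediate.

Start the Euler model at rest at $q=(0,0,-\varepsilon)$, and suppose (4) holds. Put $y:=(q_1,q_2)$ and $\Delta(t):=y(t+1)-y(t)$. Then $S:=\sum_t\|\Delta(t)\|^2$ is finite. For small $\varepsilon$ we have $\|y(t)\|\le1$ for all $t$. Since $\cos\ge\frac12$ on $[-1,1]$, Taylor's formula gives
$$\begin{aligned}z(t+1)-z(t)&=\Delta_2\sin^2q_1+\sum_{i=1}^2\big(\cos(q_i+\Delta_i)-\cos q_i+\Delta_i\sin q_i\big)\\&\le\|y\|^2\|\Delta\|-\tfrac14\|\Delta\|^2.\end{aligned}$$
We have $\|\Delta(t)\|\le\sqrt S$. Since $y(0)=0$, we also have $\|y(t)\|\le\sqrt{tS}$. Bounding the other factor $\|y\|$ by (4) and summing yields
$$\varepsilon=\lim_{t\to\infty}z(t)-z(0)\le S\Big(\lambda\gamma(\varepsilon)\sum_{t\geq0}\sqrt t\,e^{-\mu t}-\tfrac14\Big).$$
The right side is nonpositive for small $\varepsilon$, a contradiction. ∎

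## Appendix B. Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

We adapt the argument of [1]. Step 2 is feasible on $\Omega$ by (P2). Since the weights sum to at least one, (6) provides an index for step 3, and the next iteration again starts in $\Omega$.

Let $0=\tau_0<\tau_1<\dots$ be the starting times of the iterations, and put $r_j:=V(x(\tau_j))$. Then $r_{j+1}\le(1-\alpha(x(\tau_j)))r_j$. For $t\in(\tau_j:\tau_{j+1}]$, (6) and (P3) bound both $V(x(t))$ and $\|u(t-1)\|_*$ by $\varphi(r_j)$. The quantity to be estimated is therefore at most $\psi(r_j)$.

Let $K$ be any index with $r_K<R$. For $j\ge K$, (P4) gives
$$\psi(r_j)\le\psi(r_Ke^{-a(j-K)})\le\tilde\lambda\psi(r_0)e^{-a\tilde\mu(j-K)}.$$
The outer inequality also holds for $j<K$, because $r_j\le r_0$ and necessarily $\tilde\lambda\ge1$. Using $j\ge t/N-1$, we obtain
$$\psi(r_j)\le\lambda\,\psi(r_0)\,e^{a\tilde\mu K}e^{-\mu t}. \tag{11}$$

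If $r_0<R$, take $K(r_0)=0$. Otherwise take
$$K(r_0)=1+\Big\lfloor\log(r_0/R)\big/\inf_{V\le r_0}\alpha\Big\rfloor.$$
This function is finite and nondecreasing. It has a continuous nondecreasing majorant $\tilde K$ that vanishes on $[0,R/2)$. Then $\Gamma:=\psi e^{a\tilde\mu\tilde K}$ has the required properties. Finally, $\varphi\ge\mathrm{id}$ implies $\|x(0)\|\le\psi(r_0)$. ∎

### B.2 Proof of Theorem 2

*Necessity.* A plan satisfying (6) has $V_{\min}\le(1-\alpha(x_0))r$ and, by (P3), $E\le\varphi(r)$. This gives (H1), and (H2) with $\vartheta=e^{-a}$.

*Sufficiency.* Suppose a plan has $V_{\min}\le r-\Delta$ with $\Delta>0$, and $E<\infty$. It satisfies (7) for all $\sigma\le\Delta/(E+1+r)$, and this bound is less than one. Hence
$$\sigma(x_0)\ge\frac{\Delta}{2(E+1+r)}. \tag{12}$$
By (H1), the rule terminates for $x_0\ne0$. At $x_0=0$, (H2) gives a plan with $E=0$. For the weights of Rule 1, the plan found in (7) satisfies (6). This proves (P2).

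For $0<r<\min\{R_0,1\}$, the plan in (H2) satisfies (7) whenever $\sigma c_0r^\beta\le(1-\bar\alpha-\vartheta)r$. Thus
$$\sigma(x_0)\ge c_1r^{1-\beta},\qquad c_1:=\tfrac12\min\{1,(1-\bar\alpha-\vartheta)/c_0\}.$$
Choose $0<R_1\le\min\{R_0,1\}$ with $R_1^\beta\le c_1$. On $\{V<R_1\}$ we then have $\sigma\ge V$, and therefore $\alpha=\bar\alpha$. We also have $V/\sigma\le V^\beta/c_1$ there.

Each set $\{R_1\le V\le\bar r\}$ with $\bar r<\infty$ is compact. At any of its points, choose a plan as in (H1). By continuity and openness, the same inputs form a plan from all nearby states, and $V_{\min}$ and $E$ vary continuously. So (12) bounds $\sigma$ away from zero locally, and hence on the whole set. The same holds for $\alpha\ge\min\{\bar\alpha,\sigma\}$.

Consequently $V/\sigma$ is bounded on every finite sublevel set of $V$. We can therefore choose $\varphi\in\mathcal K_\infty$ with
$$\varphi\ge\mathrm{id},\qquad \varphi(V)\ge V/\sigma,\qquad \varphi(r)=r^\beta/c_1\ \text{ for } r<R_1/2.$$
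Now (P1), (P3) and (P4) hold with $\chi(r)=\xi r$, $R=R_1/2$, $e^{-a}=1-\bar\alpha$, $\tilde\lambda=1$ and $\tilde\mu=\beta$. Theorem 1 gives (8) after multiplying $\Gamma$ by a constant. ∎

## Appendix C. Proof of Theorem 3

### C.1 Steering with held inputs

**Lemma 1.** *Let $N\ge4n-2$, $x^*=(q^*,0)$ and $s^*=s(q^*)$. There are $r_0,c>0$ with the following property. If $x_0$ and $x'$ lie within distance $r\le r_0$ of $x^*$, then some $N$ held inputs steer (1) from $x_0$ to $x'$ with*
$$\|x(t)-x^*\|+\|u(t)\|\le cr^{1/s^*}\qquad\text{on }[0,Nh].$$

*Proof. Step 1: scaling.* Use privileged coordinates at $q^*$, and put $\Lambda_\varepsilon:=\operatorname{diag}(\varepsilon^{w_j})$. As in the homogeneous approximation of [9], substitute $z=\Lambda_\varepsilon\tilde z$, $v=\varepsilon\tilde v$ and $u=\varepsilon\tilde u$. Time is not rescaled. We obtain
$$\dot{\tilde z}=\varepsilon\Lambda_\varepsilon^{-1}G(\Lambda_\varepsilon\tilde z)\tilde v,\qquad M\dot{\tilde v}+\varepsilon C(\cdot,\tilde v)\tilde v+D\tilde v=B\tilde u,$$
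with all matrices evaluated at $\Lambda_\varepsilon\tilde z$.

By (F2), row $j$ of $G(\Lambda_\varepsilon\tilde z)$ vanishes to order at least $w_j-1$ in $\varepsilon$. The scaled system therefore extends smoothly to $\varepsilon=0$, where it reads
$$\dot{\tilde z}=\hat G(\tilde z)\tilde v,\qquad \dot{\tilde v}=-A\tilde v+B_0\tilde u. \tag{13}$$
Here $A=(M^{-1}D)(q^*)$ and $B_0=(M^{-1}B)(q^*)$. Row $j$ of $\hat G$ depends only on coordinates of weight less than $w_j$, so solutions of (13) exist globally.

Let $\Phi(\varepsilon,\tilde x_0,\tilde{\mathbf u})$ be the scaled state after $N$ held inputs $\tilde{\mathbf u}$. It is smooth near every point with $\varepsilon=0$. Call $\tilde{\mathbf u}^*$ a *regular loop* if $\Phi(0,0,\tilde{\mathbf u}^*)=0$ and $\partial_{\tilde{\mathbf u}}\Phi$ is onto there (compare [17]).

*Step 2: a regular loop suffices.* By the implicit function theorem, there is $\eta\in(0,1)$ such that $\Phi(\varepsilon,\tilde x_0,\tilde{\mathbf u})=\tilde x'$ is solvable whenever $|\varepsilon|,\|\tilde x_0\|,\|\tilde x'\|\le\eta$. The solutions lie near $\tilde{\mathbf u}^*$ and have uniformly bounded trajectories.

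Given small $r>0$, put $\varepsilon:=(Kr)^{1/s^*}$. The scaled endpoints have norm at most $cr/\varepsilon^{s^*}=c/K$. Choose $K$ with $c/K\le\eta$, and then $r_0$ so small that $\varepsilon\le\eta$. After undoing the scaling, the inputs and the deviation from $x^*$ are $O(\varepsilon)$, as claimed.

*Step 3: construction of a regular loop.* The matrix $A$ is similar to a symmetric positive definite matrix. It thus has a basis of eigenvectors $e_1,\dots,e_p$ with eigenvalues $d_i>0$. In particular, $\int_0^he^{-At}dt\,B_0$ is invertible, so the last input varies the final velocity in all directions. A loop is therefore regular as soon as the range of $\partial_{\tilde{\mathbf u}}\Phi$ contains $\mathbb R^n\times\{0\}$.

Define the *pulse*
$$P_i:=\mathbf 1_{[0,h]}*\big(e^{-d_i(\cdot)}\mathbf 1_{[0,h]}\big).$$
It is positive on $(0,2h)$ and zero elsewhere. The function $\dot P_i+d_iP_i$ equals $1$ on $(0,h)$ and $-e^{-d_ih}$ on $(h,2h)$. So two held inputs generate any real multiple of the velocity $P_ie_i$ in (13). They move $\tilde z$ from rest to rest along the flow of $X_i:=\hat Ge_i$, for any prescribed real flow time. The inputs depend linearly on that time.

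By (F3), the $X_i$ are bracket-generating. Hence there are indices $i_1,\dots,i_n$ for which
$$\Psi(t_1,\dots,t_n):=\exp(t_nX_{i_n})\circ\dots\circ\exp(t_1X_{i_1})(0)$$
has rank $n$ at some point $t^*$. This follows by Krener's induction [16]. If a composition of $j<n$ flows has rank $j$, its local image is a $j$-dimensional submanifold. Some $X_i$ fails to be tangent to it somewhere, and appending that flow raises the rank.

Follow $\Psi(t)$ by $\exp(-t_n^*X_{i_n}),\dots,\exp(-t_1^*X_{i_1})$, in this order. The resulting map vanishes at $t^*$ and has rank $n$ there. The two middle flows merge, so it is realized by $2n-1$ pulses, that is, by $4n-2$ held inputs. The final velocity is zero for all $t$. Appending zero inputs if $N>4n-2$ gives a regular loop. ∎

### C.2 Properties of $V$

If $Q=\mathbb R^n$, put $W(q):=\|q\|$. Otherwise put $W:=\delta_0(1-e^{-\varrho})$ on $Q$ and $W:=\delta_0$ outside $Q$. Let $S:=W(q)+L|v|_q$. In the first case $V=S$. In the second case $V=-\delta_0\log(1-S/\delta_0)$ for $S<\delta_0$, and $V=\infty$ otherwise.

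We need three facts:

1. $V$ is continuous, $V\ge\xi\|x\|$ for some $\xi>0$, and $V=O(\|x\|)$ near $0$.
2. $|\dot W|\le\|\dot q\|$ almost everywhere along solutions in $Q$.
3. $W$ has no local minimum in $Q\setminus\{0\}$.

They are clear if $Q=\mathbb R^n$, so let $Q\ne\mathbb R^n$. The function $\varrho$ is finite and locally Lipschitz on $Q$, with $|\dot\varrho|\le\|\dot q\|/\delta$. Since $\delta\le\delta_0$ and $\delta$ is 1-Lipschitz,
$$\varrho(q)\ge\|q\|/\delta_0,\qquad \varrho(q)\ge\log(\delta_0/\delta(q)).$$
The second inequality says that $\delta_0-W=\delta_0e^{-\varrho}\le\delta$. It gives fact 2 and the continuity of $W$ across $\partial Q$. Fact 1 then follows from $V\ge\max\{\delta_0\varrho,L|v|_q\}$ and from $W\le\|q\|$ near $0$.

For fact 3, take a small closed ball in $Q\setminus\{0\}$ with center $q$ and radius $r$. Every path from $0$ to $q$ crosses its boundary sphere. So the minimum of $\varrho$ on that sphere is at most $\varrho(q)-r/\delta_0$.

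### C.3 Verification of (H1) and (H2)

Continuous dependence on initial states and fact 1 give the standing hypotheses of Theorem 2. Also, $\Omega$ is open and contains $Q\times\{0\}$.

Let $x_0=(q_0,v_0)\in\Omega$, and apply $u=0$. While $q\in Q$, fact 2 and (2) give $\dot W\le c_G|v|_q\le-\frac L2\frac d{dt}|v|_q$. Hence
$$S(x(t))\le S(x_0)-\tfrac L2(1-e^{-c_Dt})|v_0|_{q_0}. \tag{14}$$
If $Q\ne\mathbb R^n$, this keeps $W\le S(x_0)<\delta_0$, so $q$ never reaches $\partial Q$. This proves (H1) when $v_0\ne0$.

If $v_0=0$ and $q_0\ne0$, fact 3 provides points $q'$ arbitrarily close to $q_0$ with $W(q')<W(q_0)$. Apply Lemma 1 at $q_0$ to reach $(q',0)$. For $q'$ close enough, the inputs lie in $U$ and the whole trajectory lies in $\Omega$. This completes (H1).

For small $r=V(x_0)$, we have $\|x_0\|\le r/\xi$. Lemma 1 at the origin gives a plan with $x_N=0$, and fact 1 gives $E=O(r^{1/s})$. So (H2) holds with $\vartheta=0$ and $\beta=1/s$.

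Theorem 2 now gives the estimate at the sampling instants. For $t\in[jh,(j+1)h)$, (2) implies
$$\|x(t)\|+\|u(t)\|\le c\big(\|x(jh)\|+\|u(jh)\|\big). \tag{15}$$
This extends the estimate to all real $t\geq0$ after multiplying $\Gamma$ by a constant. If $Q=\mathbb R^n$, then $V\le c\|x\|$ everywhere, which gives the last assertion. ∎

## Appendix D. Proofs of Theorem 4 and Proposition 3

The maps $(\zeta,\theta)\mapsto(e^{\mathrm i\theta^*}\zeta+\zeta^*,\theta+\theta^*)$ are isometries of $\mathbb R^3$. They act transitively and preserve both (3) and its Euler model. Let $P_1,P_2$ be the pulses of Appendix C for $d_1=k/m$ and $d_2=\kappa/J$. Put $b_j:=\mathbf 1_{[0,h]}*P_j$. Then $b_j$ vanishes outside $(0,3h)$, and $\dot b_j=P_j-P_j(\cdot-h)$.

### D.1 The horizon $N_*$ suffices

Apart from ensuring $N\geq2$, the bound $N\ge4n-2$ was used only to construct a regular loop. By symmetry, it suffices to find one at $q^*=0$. There $(\mathrm x,\theta,\mathrm y)$ have weights $(1,1,2)$, and the kinematic part of (13) is
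$$\dot{\mathrm x}=\nu,\qquad\dot\theta=\omega,\qquad\dot{\mathrm y}=\nu\theta.$$

Consider the loop $\theta=b_2$, $\nu=0$. Adding a torque pulse varies only the final $\theta$. Adding a force pulse varies the final $\mathrm x$, and possibly $\mathrm y$. Now take $\tau=0$ or, if $N\ge4$, $\tau=h$. The variation $\nu=\dot b_1(\cdot-\tau)$ changes only the final $\mathrm y$, by
$$I(\tau):=\int\dot b_1(t-\tau)b_2(t)\,dt.$$
The loop is therefore regular if $I(\tau)\ne0$.

Let $H$ be the autocorrelation of $\mathbf 1_{[0,h]}*\mathbf 1_{[0,h]}$. This centered cubic B-spline is even, and $H'<0$ on $(0,2h)$. Expanding the convolutions gives
$$I(\tau)=-\int_0^h\!\!\int_0^hH'(\tau+t_1-t_2)\,e^{-d_1t_1-d_2t_2}\,dt_1dt_2.$$
Hence $I(h)>0$, so $N\ge4$ always suffices. Since $H'$ is odd,
$$I(0)=-\iint_{0<t_2<t_1<h}H'(t_1-t_2)\big(e^{-d_1t_1-d_2t_2}-e^{-d_1t_2-d_2t_1}\big)\,dt_1dt_2.$$
The difference of exponentials has the sign of $d_2-d_1$. So $N=3$ suffices when $d_1\ne d_2$.

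### D.2 Proof of Theorem 4(a)

Suppose (9) is a constrained EGDCLF of order $N<N_*$. Start at rest with $\zeta=\mathrm i\varepsilon$ and $\theta=0$, and let $\varepsilon\downarrow0$. By (P2)–(P4), there is a plan with inputs bounded by $\varphi(\varepsilon)=o(1)$ and an index $\ell\le N$ with $V(x_\ell)\le e^{-a}\varepsilon$.

A velocity component generated from rest by held inputs is a combination of shifted pulses, with coefficients proportional to its sample values. The samples at time $\ell h$ are $O(\varepsilon)$. Thus, uniformly on $[0,\ell h]$,
$$\nu=c_1\dot b_1+c_2P_1+O(\varepsilon),\qquad \omega=c_3\dot b_2+c_4P_2+O(\varepsilon),$$
with real coefficients $c_i=o(1)$. Here $c_1=c_3=0$ if $\ell\le2$, and all four coefficients vanish if $\ell=1$.

From $\theta(\ell h)=O(\varepsilon)$ we get $c_4=O(\varepsilon)$, and so $\theta=c_3b_2+O(\varepsilon)$. If $\ell=3$, then $N_*=4$ and $b_1=b_2$, which gives $\int_0^{3h}\dot b_1e^{\mathrm ic_3b_2}dt=0$. In every case the term $c_1\dot b_1$ thus contributes $o(\varepsilon)$ to $\int\nu e^{\mathrm i\theta}dt$. Therefore
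$$\zeta(\ell h)-\mathrm i\varepsilon=\int_0^{\ell h}\big(c_2P_1+O(\varepsilon)\big)e^{\mathrm i\theta}\,dt+o(\varepsilon),$$
where the factor in parentheses is real and $\theta=o(1)$.

The real part gives $c_2=O(\varepsilon)$. The imaginary part then gives $\mathrm y(\ell h)=\varepsilon+o(\varepsilon)$. This contradicts $|\mathrm y(\ell h)|\le V(x_\ell)\le e^{-a}\varepsilon$. ∎

### D.3 Proof of Theorem 4(b) and (c)

Appendix B.2 bounds $\sigma$ from below for small and intermediate values of $r=V(x_0)$. It remains to apply (12) for large $r$. Since $M$ is constant, we write $|v|$ for $|v|_q$.

*(b)* By D.1 and symmetry, the conclusion of Lemma 1 holds with constants independent of $q^*$. So there is $r_1>0$ such that, whenever $|v_0|\le r_1$, a plan with bounded inputs reaches any rest state with $\|q'-q_0\|\le r_1$. Moving radially inward lowers $V$ by at least $r_1$. If instead $|v_0|>r_1$, coasting lowers $V$ by a fixed amount, by (14). In both cases $E=O(r)$.

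Thus (12) gives $\sigma\ge c/(1+r)$, and by (7) every iteration starting in $\{V\ge R\}$ lowers $V$ by a fixed amount. In (11) we may therefore take $K\le cr_0$ and $\psi(r)\le c(r^{1/2}+r^2)$. Together with (15), this proves (b).

*(c)* Use the first input to stop the vehicle. This input and $\|q_1-q_0\|$ are $O(|v_0|)$.

If $|\theta_1|\ge|\zeta_1|$, use a torque pulse in the next two steps to set $\theta_3=0$. Then $\|q_3\|^2\le\|q_1\|^2/2$.

Otherwise, apply a torque pulse that turns the vehicle by $\pm1$, together with a force pulse. The displacement is an arbitrary real multiple of $e^{\mathrm i\theta_1}w_\pm$, where
$$w_\pm=\int_0^{2h}P_1e^{\pm\mathrm i\Theta}dt,\qquad \Theta(t)=\int_0^tP_2\Big/\int_0^{2h}P_2.$$
The number $w_+$ has positive real and imaginary parts, and $w_-=\overline{w_+}$. So $w_+$ and $w_-$ are linearly independent over $\mathbb R$. Removing the component of $\zeta_1$ along the better of the two directions gives $|\zeta_3|\le\vartheta_0|\zeta_1|$, with a fixed $\vartheta_0<1$.

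Put $\vartheta_1:=((1+\vartheta_0^2)/2)^{1/2}<1$. In both cases $v_3=0$, $E=O(r)$, and
$$V(x_3)\le\vartheta_1\|q_1\|+1\le\vartheta_1r+c'|v_0|+1$$
for a constant $c'$. If $c'|v_0|\le(1-\vartheta_1)r/2$, this lowers $V$ by a fixed fraction for large $r$. Otherwise coasting does so, by (14).

By (12), $\sigma$ is therefore bounded away from zero for large $r$. Hence $\inf\alpha>0$, and Definition 2 holds with $\varphi=c\gamma_0$, $R=\infty$ and $\tilde\mu=\frac12$. Theorem 1 and (15) prove (c). ∎

### D.4 Proof of Proposition 3

*(a)* Start at rest with $\zeta_0=\mathrm i\varepsilon$ and $\theta_0=0$. Since $\nu_0=0$ and $\theta_1=0$, every input gives $\mathrm y_1=\mathrm y_2=\varepsilon$. The norm cannot decrease within two steps, so $N\ge3$ is necessary.

For sufficiency, note that $q_1$ is determined by $x_0$, with $\|q_1\|\le(1+h^2)^{1/2}\|x_0\|$. The inputs can assign all later velocities freely. Write $\zeta_1=(\xi_1+\mathrm i\xi_2)e^{\mathrm i\theta_1}$ with $\xi_1,\xi_2$ real. Choose $\eta\in[-\frac\pi2,\frac\pi2]$ with
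$$|\sin\eta|=\min\{1,|\xi_2|^{1/2}\},\qquad \eta\theta_1\le0.$$
Put $l:=\xi_2/\sin\eta$, or $l:=0$ if $\xi_2=0$. Set
$$h\nu_1=l\cos\eta-\xi_1,\quad h\omega_1=\eta,\quad h\nu_2=-l,\quad h\omega_2=-(\theta_1+\eta),\quad v_3=0.$$
Then $\theta_2=\theta_1+\eta$ and $\zeta_2=le^{\mathrm i\theta_2}$, so $x_3=0$. Use zero inputs afterwards.

With $g:=\gamma_0(\|q_1\|)$, we have $|\xi_1|,|l|\le g$ and $|\eta|,|\theta_2|\le\pi g/2$. Therefore
$$\|x_1\|^2\le\Big(1+\frac{4+\pi^2/4}{h^2}\Big)g^2,\qquad \|x_2\|^2\le\Big(1+\frac{\pi^2}4\Big)\Big(1+\frac1{h^2}\Big)g^2.$$
Both norms are at most $c_h\gamma_0(\|x_0\|)$. Since $\min\{1,r^{1/2}\}\gamma_0(r)=r$, the stated weights give
$$\sum_{i=1}^N\sigma_i(x_0)\|x_i\|\le\frac{2(1-\alpha)}{N-1}\|x_0\|\le(1-\alpha)\|x_0\|.$$
Because $c_h\ge2$, we have $\sigma_N\ge\frac12\ge\sigma_1$. So (P3) holds with $\varphi=(N-1)c_h\gamma_0$, and (P4) holds with $\chi=\mathrm{id}$, $R=\infty$ and $\tilde\mu=\frac12$. Theorem 1 applies.

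*(b)* The inputs of the maneuver in (a) are linear in its velocities, so they are $O(\|x_0\|^{1/2})$ near the origin. This gives (H2) with $\vartheta=0$ and $\beta=\frac12$.

If $v_0\ne0$, one step with zero input lowers $V$ by at least $h\|v_0\|$. If $v_0=0$ and $q_0\ne0$, choose $q'$ near $q_0$ with $\|q'\|<\|q_0\|$. By symmetry, the same maneuver reaches $(q',0)$, with inputs in $U$ when $q'$ is close enough. Thus (H1) holds, and Theorem 2 completes the proof. ∎
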